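\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\powset}{\mathcal{P}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\sub}[2]{[\ol{#1}\backslash\ol{#2}]}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\modelsa}{\models_{\mathrm{a}}}

\title{A Short Proof of the Fixed-point Theorem\\ for Horn Formula Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the fixed-point theorem of Hetzl and Kloibhofer: in every structure in which a Horn
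formula equation is true, its least solution is defined by an explicit tuple of least fixed-point
formulas. We give a short, self-contained proof that treats all clauses alike. It uses a
consequence map which may return falsity but never receives it. Below any solution this map
agrees with the operator of the theorem, so the theorem follows from two chains of inclusions.
The same chains prove the known abstract version of the theorem, in which the unknowns range over
the relations of an abstract domain.
\end{abstract}

\section{Introduction}

Many questions in program verification come down to finding predicates that satisfy a finite set
of constrained Horn clauses~\cite{BGMR15}. Quantifying these predicates existentially gives a Horn
formula equation $\exists\ol{X}\,\psi$. First-order logic may be too weak to define suitable
predicates, even if they exist in every structure. The fixed-point theorem of Hetzl and
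Kloibhofer~\cite[Lemma~6 and Theorem~7]{HK21} shows that least fixed-point logic, FO[LFP], is
strong enough. From $\psi$ one reads off a tuple of formulas $\Phi_\psi$, and whenever $\psi$ has
a solution in a structure, the least fixed point of the operator $F$ defined by $\Phi_\psi$ is the
least solution. A later article~\cite{HK26} extends this to abstract interpretation, and points
out that the underlying semantic fact is well known in logic programming.

What a proof has to overcome is that $F$ ignores the clauses with head $\bot$. The usual approach
is to split $\psi$. One shows that the least fixed point is the least model of the other clauses,
and then argues separately that the clauses with head $\bot$ stay true when relations shrink. This
is the plan of~\cite{HK21}, which distinguishes three types of clauses, and
of~\cite[Section~3.2]{UT16}, which distinguishes two. Another approach regards falsity as one more
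predicate and asks whether it holds in the least model of the enlarged
program~\cite[Section~2]{GK14}; compare~\cite{DG84} for propositional logic. To reach the theorem
in this way one needs the least-model theorem for the enlarged program, and then a comparison of
its least fixed point with that of $F$.

In this paper we neither split nor enlarge the clause set. Let $A$ be the set of ground facts over
a structure. For $S\subseteq A$ let $T(S)\subseteq A\cup\{\bot\}$ collect the heads of all clause
instances whose body is true in $S$. The solutions are the sets with $T(S)\subseteq S$, and
$F(S)=T(S)\cap A$. If $R$ is a solution and $L$ is the least fixed point of $F$, then
$F(R)\subseteq T(R)\subseteq R$ gives $L\subseteq R$, and $T(L)\subseteq T(R)\subseteq A$ gives
$T(L)=F(L)=L$. This is the whole argument.

Its ingredients are classical. The description of the models of definite clauses by
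$T(S)\subseteq S$ is due to van Emden and Kowalski~\cite{EK76}, see~\cite{JM94} for clauses with
constraints. The idea of deriving falsity like any other head is taken from the second approach
above. What we contribute is the shortcut obtained by admitting $\bot$ only in the values of $T$,
so that $T$ can be evaluated directly at the least fixed point of $F$. We claim no new theorem.

Section~\ref{sec.prelim} fixes the notation. Section~\ref{sec.fp} contains the proof, including
that of the only fact about fixed points it needs. Section~\ref{sec.abs} carries it over to
abstract semantics, and Section~\ref{sec.concl} compares it with the earlier arguments.

\section{Horn formula equations and their solutions}\label{sec.prelim}

We work in an arbitrary first-order language with equality. Structures are non-empty, and
substitutions avoid the capture of variables. Fix predicate variables $\ol{X}=X_1,\ldots,X_n$ of
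arities $k_1,\ldots,k_n\geq 0$.

\begin{definition}
A \emph{constrained Horn clause} is a formula $\beta\to H$. Its \emph{body} $\beta$ has the form
\[
\varphi\land X_{i_1}(\ol{t_1})\land\cdots\land X_{i_m}(\ol{t_m}),\qquad m\geq 0,
\]
where the \emph{constraint} $\varphi$ is a first-order formula without predicate variables. Its
\emph{head} $H$ is an atom $X_j(\ol{s})$ or $\bot$. A \emph{Horn formula equation} is a sentence
$\exists\ol{X}\,\psi$ with $\psi=\forall\ol{y}\,\bigwedge\calC$, where $\calC$ is a finite set of
constrained Horn clauses and $\ol{y}$ lists their free individual variables.
\end{definition}

For a structure $\calM$ with domain $M$, the set of \emph{facts} is
\[
A=\{(j,\ol{a})\mid 1\leq j\leq n,\ \ol{a}\in M^{k_j}\}.
\]
We identify a tuple of relations $S_j\subseteq M^{k_j}$ with the set
$S=\{(j,\ol{a})\mid\ol{a}\in S_j\}\subseteq A$, so that componentwise inclusion becomes inclusion.
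We write $\calM,S,\ol{b}\models\theta$ if $\theta$ holds when $\ol{X}$ is interpreted by $S$ and
$\ol{y}$ by $\ol{b}$. An \emph{$\calM$-solution} of $\psi$ is a set $S\subseteq A$ with
$\calM,S\models\psi$.

A tuple of formulas $\ol{\chi}$ of matching arities defines a set $\ol{\chi}^{\calM}\subseteq A$;
if the formulas have parameters, we fix arbitrary values for them along with $\calM$. By the
meaning of substitution, $\calM\models\psi\sub{X}{\chi}$ iff $\ol{\chi}^{\calM}$ is an
$\calM$-solution.

\section{The fixed-point theorem}\label{sec.fp}

The semantics of FO[LFP] rests on the following form of the Knaster--Tarski theorem. We recall it
with its standard proof~\cite{Tarski55}.

\begin{lemma}\label{lem.kt}
A monotone map $f$ from a complete lattice to itself has a least fixed point $\lfp(f)$, and
$f(x)\leq x$ implies $\lfp(f)\leq x$.
\end{lemma}
\begin{proof}
Let $p$ be the meet of all $x$ with $f(x)\leq x$; these include all fixed points. For each such
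$x$ we have $f(p)\leq f(x)\leq x$, so $f(p)\leq p$. Hence $f(f(p))\leq f(p)$, and so $p\leq f(p)$.
\end{proof}

Let $\Phi=(\varphi_j(\ol{X},\ol{x_j}))_{j=1}^n$ be a tuple of formulas that are positive in
$\ol{X}$, with $|\ol{x_j}|=k_j$. In $\calM$ it defines the monotone operator
\[
F_\Phi:\powset(A)\to\powset(A),\qquad
S\mapsto\{(j,\ol{a})\in A\mid\calM,S\models\varphi_j(\ol{X},\ol{a})\}.
\]
The FO[LFP]-predicate $[\lfp_{X_j}\,\Phi]$ denotes the $j$-th component of $\lfp(F_\Phi)$.

\begin{definition}\label{def.phi}
For a Horn formula equation $\exists\ol{X}\,\psi$ with clause set $\calC$, let
$\Phi_\psi=(\varphi_j)_{j=1}^n$ consist of the formulas
\[
\varphi_j(\ol{X},\ol{x_j})\;=\;
\exists\ol{y}\bigvee_{(\beta\to X_j(\ol{s}))\in\calC}(\beta\land\ol{x_j}=\ol{s}),
\]
where $\ol{x_j}$ is a tuple of distinct fresh variables. An empty disjunction is false, and an
equation between empty tuples is true. We write $F=F_{\Phi_\psi}$ and
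$\mu_j=[\lfp_{X_j}\,\Phi_\psi]$.
\end{definition}

Up to the order of the disjuncts and vacuous quantifiers, this is the tuple
of~\cite[Definition~5]{HK21}. We need just one further object.

\begin{definition}
Fix $\calM$, and regard $\bot$ as an object outside $A$. Under an assignment $\ol{b}$ to $\ol{y}$,
the \emph{value} $H[\ol{b}]$ of a head $H=X_j(\ol{s})$ is the fact $(j,\ol{a})$, where $\ol{a}$ is
the value of $\ol{s}$. The value of the head $\bot$ is $\bot$. The \emph{consequence map}
$T:\powset(A)\to\powset(A\cup\{\bot\})$ is given by
\[
T(S)=\{H[\ol{b}]\mid(\beta\to H)\in\calC,\ \ol{b}\in M^{|\ol{y}|},\
\calM,S,\ol{b}\models\beta\}.
\]
\end{definition}

\begin{example}
Over $\Int$ take the clauses $X(0)$, $X(u)\to X(u+2)$ and $X(u)\land X(u+1)\to\bot$, and identify
$A$ with $\Int$. Then $F(S)=\{0\}\cup(S+2)$. The set $T(S)$ contains in addition $\bot$ if $S$
contains two consecutive integers. Thus $\Int$ is a fixed point of $F$ but not a solution. The set
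$2\Int$ is a solution, and $T$ agrees with $F$ on all its subsets, among them
$\lfp(F)=\{0,2,4,\ldots\}$.
\end{example}

\begin{lemma}[{\cite[Lemma~6]{HK21}}]\label{lem.main}
Every Horn formula equation $\exists\ol{X}\,\psi$ has the following properties.
\begin{enumerate}
\item $\models\exists\ol{X}\,\psi\leftrightarrow\psi\sub{X}{\mu}$.
\item For every structure $\calM$, every $\calM$-solution $R$ of $\psi$ contains
$\ol{\mu}^{\calM}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\calM$. The map $T$ is monotone, since a body is a conjunction of atoms and a constraint that
does not depend on $S$. Moreover, for all $S\subseteq A$,
\begin{equation}\label{eq.T}
S\text{ is an $\calM$-solution}\iff T(S)\subseteq S,
\qquad\text{and}\qquad F(S)=T(S)\cap A.
\end{equation}
The equivalence holds because a head $H$ is true under $S,\ol{b}$ exactly if $H[\ol{b}]\in S$. The
equality holds because $\varphi_j(\ol{X},\ol{a})$ says that, under some assignment, some clause has
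a true body and a head of value $(j,\ol{a})$.

Let $L=\lfp(F)=\ol{\mu}^{\calM}$, and let $R$ be an $\calM$-solution. By~\eqref{eq.T},
Lemma~\ref{lem.kt} and monotonicity,
\begin{align}
&F(R)\subseteq T(R)\subseteq R, &&\text{hence}\quad L\subseteq R;\label{eq.one}\\
&T(L)\subseteq T(R)\subseteq R\subseteq A, &&\text{hence}\quad T(L)=F(L)=L.\label{eq.two}
\end{align}
Line~\eqref{eq.one} is the second claim. By line~\eqref{eq.two}, $L$ is an $\calM$-solution as
soon as there is one. This is the forward implication of the first claim, and $L$ itself witnesses
the converse.
\end{proof}

\begin{theorem}[Fixed-point theorem, {\cite[Theorem~7]{HK21}}]\label{thm.fp}
If the Horn formula equation $\exists\ol{X}\,\psi$ is valid, then
\begin{enumerate}
\item $\models\psi\sub{X}{\mu}$, and
\item all FO[LFP]-formulas $\chi_1,\ldots,\chi_n$ with $\models\psi\sub{X}{\chi}$ satisfy
$\models\bigwedge_{j=1}^n\forall\ol{x_j}\,(\mu_j(\ol{x_j})\to\chi_j(\ol{x_j}))$.
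\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem.main} in each structure $\calM$, with $R=\ol{\chi}^{\calM}$ for the second
claim.
\end{proof}

Since the proof works in one structure at a time, it also gives the theorem for validity modulo a
theory. It never looks inside a constraint, so constraints may as well be FO[LFP]-formulas without
free predicate variables.

The dual and linear theorems~\cite[Theorems~10 and~11]{HK21} follow by complementation, as they do
there. A \emph{dual Horn formula equation} $\exists\ol{X}\,\psi$ is built from clauses
$\varphi\land P\to Q_1\lor\cdots\lor Q_m$ and $\varphi\to Q_1\lor\cdots\lor Q_m$, where $\varphi$
is a constraint and $P$ and the $Q_i$ are atoms of the form $X_j(\ol{t})$. Let $\psi^D$ arise by
replacing these clauses with the Horn clauses $\varphi\land Q_1\land\cdots\land Q_m\to P$ and
$\varphi\land Q_1\land\cdots\land Q_m\to\bot$, respectively. An equation is \emph{linear} if it is
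both Horn and dual Horn.

\begin{corollary}
Let $\exists\ol{X}\,\psi$ be a dual Horn formula equation that is true in $\calM$, and let
$\nu_j=\neg[\lfp_{X_j}\,\Phi_{\psi^D}]$. Then $\ol{\nu}^{\calM}$ is the greatest $\calM$-solution
of $\psi$. If the equation is linear, then moreover $\ol{\mu}^{\calM}$ is the least one.
\end{corollary}
\begin{proof}
By contraposition, $S$ is an $\calM$-solution of $\psi$ iff $A\setminus S$ is one of $\psi^D$.
Apply Lemma~\ref{lem.main} to $\psi^D$ and, in the linear case, also to $\psi$.
\end{proof}

\section{The abstract fixed-point theorem}\label{sec.abs}

In abstract interpretation~\cite{CC77} only certain relations are available, for instance affine
subspaces. A fixed-point theorem for this setting was proposed in~\cite[Conjecture~24]{HK21} and
established, for abstract relations, in~\cite[Theorem~32]{HK26}. We show that our proof covers it
too. Constraints are first-order in this section.

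\begin{definition}[{\cite[Section~5]{HK21}}]
A \emph{model abstraction} $(\calM,G)$ equips a structure $\calM$, for each arity $k$, with a
complete lattice $(V_k,\sqsubseteq)$ and maps $\alpha_k:\powset(M^k)\to V_k$ and
$\gamma_k:V_k\to\powset(M^k)$ such that $\alpha_k(S)\sqsubseteq v$ iff $S\subseteq\gamma_k(v)$.
The relations $\gamma_k(v)$ are called \emph{abstract}.
\end{definition}

Put $V=V_{k_1}\times\cdots\times V_{k_n}$. Acting componentwise, we get maps
$\alpha:\powset(A)\to V$ and $\gamma:V\to\powset(A)$ that satisfy the same equivalence. As in
every Galois connection, both are monotone. So $F^{\#}=\alpha\circ F\circ\gamma$ is a monotone
operator on $V$, and
\begin{equation}\label{eq.gal}
F^{\#}(v)\sqsubseteq v\iff F(\gamma(v))\subseteq\gamma(v).
\end{equation}
For the formulas that concern us, abstract satisfaction $\modelsa$ differs from $\models$ in two
respects: the quantifier $\exists\ol{X}$ ranges over the sets $\gamma(v)$ with $v\in V$, and
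$\ol{\mu}$ denotes $\gamma(\lfp(F^{\#}))$.

\begin{theorem}[Abstract fixed-point theorem, \cite{HK26}]\label{thm.abs}
For every Horn formula equation $\exists\ol{X}\,\psi$ and every model abstraction $(\calM,G)$,
\begin{enumerate}
\item $(\calM,G)\modelsa\exists\ol{X}\,\psi\leftrightarrow\psi\sub{X}{\mu}$, and
\item every $\calM$-solution of $\psi$ that consists of abstract relations contains the set
denoted by $\ol{\mu}$ under $\modelsa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L=\gamma(\lfp(F^{\#}))$, so that $F(L)\subseteq L$ by~\eqref{eq.gal}. Let $R=\gamma(v)$ be an
$\calM$-solution. Then $F(R)\subseteq T(R)\subseteq R$. By~\eqref{eq.gal} and Lemma~\ref{lem.kt}
we get $\lfp(F^{\#})\sqsubseteq v$, and hence $L\subseteq R$. This is the second claim. Next,
$T(L)\subseteq T(R)\subseteq A$ gives $T(L)=F(L)\subseteq L$, so $L$ is an $\calM$-solution. This
is the forward implication of the first claim. The converse holds because $L$ consists of abstract
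relations.
\end{proof}

\begin{example}
The second claim needs the restriction to abstract relations, which is absent from the wording of
the conjecture in~\cite{HK21}. Over $\Rat$, let $V_k$ consist of the affine subspaces of $\Rat^k$
and the empty set, with the affine hull as $\alpha_k$ and the inclusion as $\gamma_k$. For
$\psi=X(0)\land X(1)$ the predicate $\mu$ denotes all of $\Rat$, whereas the formula
$u=0\lor u=1$ defines a smaller solution.
\end{example}

\section{Conclusion}\label{sec.concl}

We have derived the fixed-point theorem, in its standard and its abstract form, from one
observation: below a solution the consequence map cannot return $\bot$, and therefore it coincides
with the operator defined by $\Phi_\psi$.

The proof in~\cite{HK21} passes between clauses and the operator twice, once to show that the
fixed point satisfies the base and induction clauses and once to show that a solution is closed
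under $F$. Each pass has two cases. A third argument, by negative polarity, deals with the clauses
with head $\bot$. The set-up of~\cite[Sections~2 and~3]{HK26} retains the three clause types and a
monotonicity lemma for each polarity. The fixed-point lemma of Nonnengart and Sza{\l}as~\cite{NS95}
likewise starts from a formula that is split into an inductive part and a part of one polarity.
Here the clauses are read once, in~\eqref{eq.T}, and line~\eqref{eq.two} verifies all of them
together. The only monotonicity used is that of $T$, which also yields that of $F$.

The arguments from logic programming are already short, and the gain over them is smaller. In
contrast to~\cite{UT16}, we need no continuity, no iteration, and no separate step for the clauses
with head $\bot$. In contrast to the route through~\cite{GK14}, we need no additional predicate and
no second fixed point. Neither do we pass through a least-model theorem for definite clauses, as
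both of these do; that theorem is the special case of Lemma~\ref{lem.main} in which no head is
$\bot$. Keeping $\bot$ out of the domain of $T$ also pays off in the abstract setting. A nullary
predicate variable for falsity would range over the relations represented in $V_0$, which need not
include the false one. In the proof of Theorem~\ref{thm.abs} this issue does not arise, because
$\bot$ is never abstracted.

\end{document}
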